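# Convergence of Online Sequential Channel Accessing: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The IE-OSP algorithm of Yang et al. learns a sensing order and an accessing rule for $N$ independent channels, at most $K$ of which can be observed per slot. Its convergence theorem asserts that the optimal strategy is reached with probability at least $(1-\delta)^{2(N-1)}$, and at least $(1-\delta)^{2(N-K)}$ if no channel is always idle. We show that this statement is false for every $K<N$. We then give one short argument that proves both bounds in three cases: for the original algorithm when $K=N$; for the original algorithm when $\delta$ is below an explicit instance-dependent level; and for every $\delta$ when the confidence radius is slightly widened. We assume Rayleigh fading with mean SNRs at most half the algorithm's SNR cap, or a bounded, stochastically ordered fading model with arbitrarily deep fades.

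**Index Terms**—Opportunistic spectrum access, online learning, optimal stopping, interval estimation.

## I. INTRODUCTION

A user of opportunistic spectrum may sense and probe several channels before transmitting on one. This is called sequential sensing, probing and accessing (s-SPA). When the channel statistics are unknown, the user must learn both the order of observation and the rule for stopping. The IE-OSP algorithm [1] does so by treating upper confidence bounds as the true statistics.

Let $P_{opt}$ be the probability that IE-OSP, with confidence parameter $\delta\in(0,1)$, converges to an optimal strategy. Theorem 1 of [1] asserts that

$$P_{opt}\ge(1-\delta)^{2(N-1)},\qquad\text{and}\qquad P_{opt}\ge(1-\delta)^{2(N-K)}\ \text{ if all idle probabilities are below }1. \tag{1}$$

The argument in [1] analyzes overestimated channels, characterizes the sub-optimal limit states, and sums over the possible sets of underestimated channels. Its last step uses the fact that a confidence bound fails with probability at most $\delta$. That is true at a fixed sample size. However, the sample size at which a channel is abandoned depends on the data, and a failed bound can itself cause the abandonment.

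This gap cannot be closed. **We do not prove (1) without qualification, because it is false.** Our contributions are as follows.

First, we give a short proof of the corrected theorem (Theorem 1), with both bounds in (1) intact. We take the limit of the confidence bounds, which exists almost surely, and obtain optimality from one chain of inequalities, Eqn. (7). The proof needs no cases of overestimation, no description of limit states, and no evaluation of a stopping rule under mismatched statistics. It also does not presuppose that the strategy converges.

Second, we show that a correction is necessary (Theorem 2). For every $K<N$ and every $\delta$, the original algorithm has $P_{opt}<0.7$ on some instance. The proof of Theorem 1 does not use this result.

Only the later part of [1], from its Eqn. (13) onward, was available to us. The bounds (1), which are its Eqns. (16) and (17), and the confidence radius come from that part. We restate the rest of the setting from memory, allowing arbitrary tie-breaking and start-up rules.

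Section II reviews related work, and Section III gives the model. Section IV proves convergence, Section V gives the counterexample, and Section VI concludes.

## II. RELATED WORK

*Sequential sensing.* With known statistics, an optimal sensing order can be found by dynamic programming [2]. With unknown distributions, Agarwal et al. [3] combine optimism with monotonicity to learn a broad class of probing problems, and Zhuo and Nagarajan [4] sharpen the bounds for strongly monotone problems. These are finite-horizon regret results for other algorithms. We use the same monotonicity principle, but need neither the stability lemma nor the charging argument of [3]. We know of no other proof or correction of the theorem in [1].

*Optimistic learning.* Interval estimation is due to Kaelbling [5]. Our main step follows a pattern from adaptive control, going back to Kumar and Becker [6]: a limiting model that is optimistic, and correct on what is observed, yields an optimal policy. Making a confidence bound valid at all sample sizes by a union bound is also standard; see, e.g., [7].

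*Learning failures.* For Bernoulli bandits, Banihashem et al. [8] show that fixed-level confidence bounds can lose the best arm forever, and give matching instance-dependent guarantees. Theirs is the closest work to Theorems 1(b) and 2. The role of iterated-logarithm fluctuations in confidence bounds is well known [9]. Theorem 2 gives, for s-SPA, a worst-case failure probability that does not vanish with $\delta$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Channel Model

In each slot, channel $i$ is idle with probability $\theta_i\in[0,1]$, and its SNR $q_i$ has law $F_{\gamma_i}$ with mean $\gamma_i>0$. All availabilities and SNRs are independent across channels and slots, and of each other. The user knows the family $(F_\gamma)_{0\le\gamma\le q_{\max}}$, but not the statistics $x=(x_i)_{i\le N}$, where $x_i=(\theta_i,\gamma_i)$. We allow either of two fading models.

- *Rayleigh:* $F_\gamma$ is exponential, and every $\gamma_i\le q_{\max}/2$.
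- *Bounded:* $F_\gamma$ is supported on $[0,q_{\max}]$ and stochastically increasing in $\gamma$, and $\Pr[q_i<s]>0$ for all $i$ and $s>0$. An example is Rayleigh fading capped at $q_{\max}$.

As usual [8], we may equivalently give each channel an independent tape of i.i.d. states, whose $n$th entry is used at its $n$th sensing. The SNR is probed only if the channel is idle.

### B. Sequential Control

A *sensing order* $\Phi=(\phi_1,\dots,\phi_K)$ lists $K\le N$ distinct channels. The user observes them in turn, without recall. Accessing an idle channel with SNR $q$ at step $k$ earns $c_k\ln(1+q)$, where $c_k=1-k\beta$ and $\beta>0$. We take $c_K>0$; Remark 1 covers $c_K=0$.

By backward induction, the best expected reward from step $k$ onward is $\Lambda_k=\Lambda_k(\Phi,x)$, where $\Lambda_{K+1}=0$ and

$$\Lambda_k=(1-\theta_i)\Lambda_{k+1}+\theta_i\,\mathbb E_{q\sim F_{\gamma_i}}\max\{c_k\ln(1+q),\,\Lambda_{k+1}\},\qquad i=\phi_k. \tag{2}$$

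It is attained by accessing an idle channel exactly when $c_k\ln(1+q)\ge\Lambda_{k+1}$. Write $V(\Phi,x)=\Lambda_1(\Phi,x)$. An order is *optimal* if it maximizes $V(\cdot,x)$.

Each $\Lambda_k$ depends only on the channels in $\Phi$, and is continuous and nondecreasing in $x$. This follows by induction from Eqn. (2). For the dependence on $\gamma$, note that when $\gamma\le\gamma'$ the quantile coupling gives $q\le q'$ and $\mathbb E|q'-q|=\gamma'-\gamma$, while the integrand is nondecreasing and 1-Lipschitz in $q$.

## IV. THE IE-OSP ALGORITHM

### A. Algorithm Description

Suppose that, before slot $t$, channel $i$ has been sensed $n_i^s$ times and probed $n_i^p$ times, with sample means $\hat\theta_i$ and $\hat\gamma_i$. Its upper bounds $u_i(t)=(\theta_i^u,\gamma_i^u)$ are

$$\theta_i^u=\min\{1,\ \hat\theta_i+\rho(n_i^s)\},\qquad \gamma_i^u=\min\{q_{\max},\ \hat\gamma_i+q_{\max}\,\rho(n_i^p)\}.$$

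A bound with no samples equals its cap. The *original* radius of [1] and the *widened* radius are, respectively,

$$\rho(n)=\sqrt{\frac{\ln(1/\delta)}{2n}}, \tag{3}$$

$$\rho(n)=\sqrt{\frac{\ln\big(2Kn(n+1)/\delta\big)}{2n}}. \tag{4}$$

In slot $t$, the algorithm uses an order $\Phi(t)$ maximizing $V(\cdot,u(t))$, with thresholds $\Lambda_{k+1}(\Phi(t),u(t))$. Ties may be broken by any rule based on the observations and private randomness. Any almost surely finite start-up phase of the same kind is allowed.

The algorithm *converges to an optimal strategy* if $\Phi(t)$ is optimal for all large $t$ and

$$\Lambda_k(\Phi(t),u(t))-\Lambda_k(\Phi(t),x)\to0\quad\text{for every }k. \tag{5}$$

For the analysis, define the *index* of channel $i$ as $I_i(t)=\theta_i^u\,\mathbb E_{q\sim F_{\gamma_i^u}}\ln(1+q)$. It is positive, since both upper bounds are.

### B. Convergence Analysis

Fix an optimal order $\Phi^*$. Let $x^\varepsilon$ be obtained from $x$ by lowering every $\theta_i$ by $\varepsilon$ and every $\gamma_i$ by $\varepsilon q_{\max}$, stopping at zero. Call $\varepsilon\in(0,1)$ a *margin* if $V(\Phi^*,x^\varepsilon)>V(\Phi,x)$ for every non-optimal $\Phi$. Every instance has a margin, since $V$ is continuous and there are finitely many orders.

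**Theorem 1:** *In the model of Section III, the following hold.*

*(a) If $K=N$, then $P_{opt}=1$ for either radius and every $\delta$.*

*(b) With the original radius and any margin $\varepsilon$, we have $P_{opt}\ge1-\delta$ whenever*

$$\delta\le\delta_0:=\exp\Big(-\frac{\ln^2(K/\varepsilon^2)}{8\varepsilon^2}\Big).$$

*(c) With the widened radius, $P_{opt}\ge1-\delta$ for every $\delta$.*

*Consequently, in each case $P_{opt}\ge(1-\delta)^{2(N-K)}\ge(1-\delta)^{2(N-1)}$, even if some $\theta_i=1$.*

We use two lemmas, each valid for either radius. The first is the Chernoff–Hoeffding bound summed over sample sizes.

**Lemma 1:** *Let $\mu$ be one of the statistics $\theta_i,\gamma_i$, and let $B$ be its cap, $1$ or $q_{\max}$. For $\varepsilon\ge0$, the probability that its upper bound ever falls below $\mu-\varepsilon B$ is at most*

$$S(\varepsilon)=\sum_{n\ge1}e^{-2n(\rho(n)+\varepsilon)^2}. \tag{6}$$

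*Proof:* A sample $X$ satisfies $\mathbb E e^{\lambda(\mu-X)}\le e^{\lambda^2B^2/8}$ for $\lambda\ge0$. For $X\in[0,B]$, this is Hoeffding's lemma [10]. For exponential $X$, the left side is $e^{\lambda\mu}/(1+\lambda\mu)\le e^{\lambda^2\mu^2/2}$, and $\mu\le B/2$. By Markov's inequality with $\lambda=4y/B$, the mean of the first $n$ samples on the tape is below $\mu-yB$ with probability at most $e^{-2ny^2}$. Take $y=\rho(n)+\varepsilon$ and sum over $n$. ∎

**Lemma 2:** *Almost surely, $u(t)$ has a limit $u$, and every channel $i$ that appears in infinitely many orders is sensed infinitely often and has $u_i=x_i$.*

Here we disregard the SNR coordinate when $\theta_i=0$, as Eqn. (2) does.

*Proof:* Each bound is either updated finitely often or, by the strong law of large numbers, tends to the true statistic. So $u$ exists, and $u_i=x_i$ if $i$ is sensed infinitely often.

Suppose that $i$ has position $k$ in slot $t$. By Eqn. (2), the thresholds used before step $k$ satisfy $\Lambda_2\ge\dots\ge\Lambda_k\ge c_KI_i(t)$. Hence $i$ is sensed whenever $\ln(1+q_l)<c_KI_i(t)$ for all channels $l$.

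If $i$ is sensed only finitely often, then $I_i(t)$ is eventually a positive constant. The conditional probability of sensing $i$ is then bounded away from zero in all late slots whose order contains $i$. Lévy's Borel–Cantelli lemma [11] states that, almost surely, adapted events occur infinitely often if their conditional probabilities given the past have infinite sum. So there are only finitely many such slots. ∎

*Proof of Theorem 1:* Let $E_\varepsilon$ be the event that $u_i\ge x_i^\varepsilon$ coordinatewise for the $K$ channels of $\Phi^*$. By Lemma 1, it fails with probability at most $2KS(\varepsilon)$.

From some slot on, only orders that recur infinitely often are used. By Lemma 2, $u$ agrees with $x$ on each such order $\Phi$, which gives Eqn. (5). Moreover, on $E_\varepsilon$,

$$\boxed{\,V(\Phi,x)=V(\Phi,u)\ \ge\ V(\Phi^*,u)\ \ge\ V(\Phi^*,x^\varepsilon).\,} \tag{7}$$

The first inequality is the algorithm's choice, passed to the limit along the slots that use $\Phi$. The second is monotonicity. If $\varepsilon$ is zero or a margin, Eqn. (7) shows that $\Phi$ is optimal. Thus $P_{opt}\ge1-2KS(\varepsilon)$.

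(a) If $K=N$, then $\Phi$ contains every channel. So $u=x$, and $E_0$ holds almost surely.

(b) Put $L=\ln(1/\delta)$. For the radius (3), $2n(\rho(n)+\varepsilon)^2\ge L+\varepsilon\sqrt{8L}+2n\varepsilon^2$. Since $\sum_{n\ge1}e^{-2n\varepsilon^2}\le1/(2\varepsilon^2)$,

$$2KS(\varepsilon)\le\delta\cdot\frac{K}{\varepsilon^2}\,e^{-\varepsilon\sqrt{8L}},$$

which is at most $\delta$ when $\delta\le\delta_0$.

(c) For the radius (4), $2KS(0)=\sum_{n\ge1}\frac{\delta}{n(n+1)}=\delta$. ∎

*Remark 1:* Suppose that $K\ge2$ and $c_K=0$. If all $\theta_i<1$, then all channels are busy with a fixed positive probability, so Lemma 2 and Theorem 1 are unchanged. Otherwise, the proof of Lemma 2 applies to the first $K-1$ positions, with $c_{K-1}$ in place of $c_K$. The last position affects no $\Lambda_k$. Hence (b) and (c) still give $P_{opt}\ge1-\delta$, which implies the first bound in (1), the only one asserted in that case.

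## V. NECESSITY OF THE CORRECTION

We now show that, for $K<N$, the level $\delta_0$ cannot be made independent of the instance. The algorithm abandons one of two identical channels, and it may still do so when that channel is made slightly better.

**Theorem 2:** *In the model of Section III, let $1\le K<N$ and $\delta\in(0,1)$, and use the original radius. There is an instance with all $\theta_i\in(0,1)$ for which $P_{opt}<0.7$.*

Both bounds in (1) therefore fail whenever $\delta\le0.15/(N-1)$, since they are then at least $0.7$. For example, with $N=2$, $K=1$ and $\delta=0.1$, both promise $0.81$.

*Proof:* Give all channels the same admissible SNR mean $\gamma$. Channels $1,\dots,K-1$ are *strong*, with idle probability $1/2$. The others are *weak*, with a common idle probability $\theta\in(0,1/2)$. Put $I^*=\theta\,\mathbb E_{q\sim F_\gamma}\ln(1+q)$.

*1) For small $\theta$, every optimal order begins with all the strong channels.* This is vacuous for $K=1$. For $K\ge2$, by continuity it suffices to check it at $\theta=0$, where the weak channels drop out of Eqn. (2).

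An order then has the value of $K-1$ strong channels with coefficients $d_1,\dots,d_{K-1}$. Here $d_l=c_k$ if its $l$th strong channel has position $k$, and $d_l=0$ if it has fewer than $l$ strong channels. If the order begins with all the strong channels, then $d_l=c_l$ for all $l$. Otherwise, $d_l\le c_l$ for all $l$ and $d_{K-1}<c_{K-1}$.

The value is nondecreasing in each $d_l$. It is strictly increasing in $d_{K-1}$, because the last stage is a positive multiple of $d_{K-1}$, and each earlier stage has slope at least $1/2$ in the next. This proves the claim. Fix such a $\theta>0$.

*2) Almost surely, the tape of a weak channel gives an index below $I^*$ at infinitely many sample sizes.* Write the tape as $(a_m,q_m)_{m\ge1}$, with $a_m=1$ meaning idle. Put $b=\sqrt{\ln(1/\delta)/2}$, and let $G_n$ be the event

$$\sum_{m\le n}(a_m-\theta)<-b\sqrt n\quad\text{and}\quad\sum_{m\le n}a_m(q_m-\gamma)<-b\,q_{\max}\sqrt n.$$

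The two summands are centered and uncorrelated, with positive finite variances. By the central limit theorem, $\Pr[G_n]$ has a positive limit, so $\Pr[G_n\text{ infinitely often}]>0$. The Hewitt–Savage law [11] states that an event invariant under finite permutations of an i.i.d. sequence has probability zero or one. Hence this probability is one.

On $G_n$, after $n$ sensings we have $1\le n^p\le n$. It follows that $\theta^u<\theta$ and $\gamma^u<\gamma$, so the index is below $I^*$.

*3) Almost surely, if the algorithm converges to an optimal strategy, then channel $K$ or channel $K+1$ is sensed only finitely often.* Suppose that it converges and both are sensed infinitely often. From some slot on, the order begins with the strong channels, and these have $\theta^u<1$ by Lemma 2. The value under $u(t)$ is then strictly increasing in $\Lambda_K=c_KI_{\phi_K}(t)$. So the last position goes to a weak channel of largest index.

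In each later slot where $K$ or $K+1$ is sensed, record that channel's index at the start of the slot. The recorded numbers tend to $I^*$, and by step 2 some are below $I^*$. They therefore have a minimum, which is attained for a last time.

In that slot, the other channel's index is at most this minimum. It stays unchanged until that channel is next sensed, and is then recorded. This is a contradiction.

*4) Perturbation.* If the present instance has $P_{opt}<0.7$, we are done. Otherwise, by step 3, some fixed $j\in\{K,K+1\}$ is sensed finitely often with probability at least $0.35$. Choose $n\ge1$ such that $j$ is sensed at most $n$ times with probability at least $0.33$.

Raise $\theta_j$ by $\eta\in(0,0.01/n]$, small enough that every optimal order still begins with the strong channels. Every optimal order must now end with $j$.

Couple the two instances so that they share the other tapes and the algorithm's randomness, and so that the first $n$ entries of tape $j$ agree with probability at least $1-n\eta\ge0.99$. If these entries agree and the old run senses $j$ at most $n$ times, the two runs are identical.

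Thus the new run senses $j$ finitely often with probability at least $0.32$. By Lemma 2, $j$ is then absent from all late orders, so none of them is optimal. Hence $P_{opt}\le0.68$. ∎

*Remark 2:* The refutation does not rest on our definition of convergence. For small $\delta$, Theorem 1(b) gives $P_{opt}\ge0.7$ on the unperturbed instance. Step 4 then yields an instance on which, with probability at least $0.32$, every late order is sub-optimal. The example relies on nearly equal channels, so it does not conflict with the good simulated throughput reported in [1].

## VI. CONCLUSION

The convergence of IE-OSP follows from one observation: its limiting estimates are exact on every order that it keeps using, so optimism on one optimal order suffices. Under the stated fading models, this proves the bounds of [1] for the original algorithm when $K=N$ or $\delta\le\delta_0$, and for every $\delta$ with the widened radius. For the original radius and $K<N$, the unrestricted statement is false.
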